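# How Long Can a Robustness Certificate Last? Tight Horizons for Model-Based Abstract Interpretation

Claude

*Autonomous unpublished manuscript*

## Abstract

The CAROL framework of Yang, Anderson and Chaudhuri certifies a reinforcement learning policy by propagating sets of states and actions through an environment model. We ask how long such a certificate can last when both the policy and the abstract domain are the best possible. For attack radius $\epsilon$ and model error $\eta$, the answer is $\Theta(\min\{1/\epsilon,\log(1/\eta)\})$ steps. This holds for all unstable linear environments, and near unstable equilibria of a class of nonlinear ones, whenever some policy is in fact safe forever under attack. Randomly rounding that policy's observations attains the bound. For decoupled linear modes with an exact model and vanishing noise, we also find the leading constant. A certificate for a safe region of radius $R$ lasts at most $(1+o(1))R/(\epsilon h)$ steps, where $h$ is the entropy of the plant in bits per step, and this becomes tight as the modes become slow. As a consequence, every stabilizing policy in these environments meets an adversarial example within $O(1/\epsilon)$ expected steps.

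## 1 Introduction

An attacker who perturbs the observations of a reinforcement learning (RL) agent can cause errors that compound over an episode. CAROL [1] bounds the damage by sampling the environment's randomness and running an abstract interpreter along the rollout. Its certificates are short. On two of its benchmarks they deteriorate by 10 and 20 steps, while episodes last 1000. Its authors identify the precision of the interpreter as a main obstacle.

Suppose that obstacle is removed. Let the interpreter compute exact images of arbitrary sets, and let the policy be designed solely to be certifiable, with unlimited memory and randomness. *How long can the certificate then last?*

The rollout passes states and actions to the model as two separate sets. It is known that this hides the stabilizing effect of feedback [2, 3]. However, CAROL starts each rollout from a single point and chooses its own policy. A locally constant policy keeps the abstract state a point, so nothing is lost. Such a policy can also steer the agent away from the boundaries where its action changes. We show that this helps exponentially, but only up to a limit that we determine. Our contributions are the following.

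- We give matching upper and lower bounds on the certifiable horizon, over all policies and all abstract domains (Theorem 1).
- We find the leading constant for decoupled linear modes. Each eigenvalue contributes the value of a stick-breaking problem, which we evaluate at integers and at roots of two (Theorem 2, Proposition 3).
- We derive the optimal rate at which stabilizing policies meet adversarial examples. This statement involves no verifier (Corollary 4).

## 2 Background

**State-Adversarial MDPs.** States lie in $\mathbb R^k$, and the model is
$$s_{t+1}=f(s_t,a_t)+e_t .$$
The agent observes $o_t\in s_t+\epsilon B$, chosen by an adversary, where $B$ is the closed unit ball of $\|\cdot\|=\|\cdot\|_\infty$ [4]. A *policy* is a sequence of maps $a_t=\pi_t(o_0,\dots,o_t;\xi)$ with a random seed $\xi$. This includes the Gaussian policies of [1].

The initial state is uniform on a box $Q$ with nonempty interior. The initial state, the noise sequence $(e_t)$ and the seed are independent. The episode ends when the state leaves a compact *safe set* $K\supseteq Q$.

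**Abstract Rollouts.** Algorithm 2 of [1] samples $s_0$, the noise and the seed, and propagates sets. With exact set operations and a model-error allowance $\eta\ge0$, it computes $S_0=\{s_0\}$ and
$$
\begin{aligned}
O_t&=S_t+\epsilon B,\\
U_t&=\{\pi_t(o_0,\dots,o_t;\xi):o_j\in O_j\text{ for all }j\le t\},\\
S_{t+1}&=\{f(s,a):s\in S_t,\ a\in U_t\}+e_t+\eta B .
\end{aligned}\tag{1}
$$
Any sound abstract domain for states, and any for actions, produces supersets of these sets.

## 3 Problem Formulation

Let $\tau=\min\{t:S_t\not\subseteq K\}$. If the agent earns one unit for each safe step, a rollout of length $T$ certifies reward $\min\{\tau,T\}$. CAROL's worst-case accumulative reward (WCAR) estimates the mean of this quantity. We define the *certifiable horizon*
$$H(\epsilon,\eta)=\sup_\pi\ \mathbb E\,\tau .$$

Table 1 shows how much the policy matters. The linear policy is safe forever under attack, but its certificate fails at step 5. The sign policy keeps the unattacked state uniform on $K$. Its abstract state stays a point until the state comes within $\epsilon$ of zero, which has probability $\epsilon$ at each step.

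| Policy | Abstract states $S_1,S_2,\dots$ | Certificate for $\epsilon=1/255$ |
|---|---|---|
| $a=-2o$ | intervals of radius $2\epsilon,10\epsilon,42\epsilon,170\epsilon,682\epsilon$ | $\tau=5$ |
| $a=-\operatorname{sign}o$ | points, until some $\lvert s_t\rvert\le\epsilon$ | $\Pr[\tau>T]\ge1-T/255$ |

*Table 1: The model $s'=2s+a$, with $Q=K=[-1,1]$ and $\eta=0$.*

We use two assumptions.

**Assumption 1 (instability).** One of the following holds.

- **(L)** $f(s,a)=As+g(a)$, where $g$ is arbitrary and $A$ has an eigenvalue of modulus greater than 1.
- **(N)** $K$ is convex and the actions form an interval $\mathcal A\subseteq\mathbb R$. On $K\times\mathcal A$, the derivative of $f$ is Lipschitz and lies within $\delta_0$ of a constant matrix $(A,G)$. The matrix $A$ has a simple real eigenvalue $\lambda$ with $|\lambda|>1$, larger in modulus than all others, whose left eigenvector is not orthogonal to $G$. Here $\delta_0>0$ is a small constant depending only on $(A,G)$.

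An inverted pendulum near its upright position is an example of (N).

**Assumption 2 (robust control is possible).** The map $f$ is Lipschitz in $s$, uniformly in $a$. There are $q>0$ and a policy $\pi^0$ such that, almost surely, every trajectory of $\pi^0$ with observation errors at most $q$ satisfies $s_t+qB\subseteq K$ for all $t$.

## 4 Rounding Algorithms

Our first policy wraps $\pi^0$. For $\epsilon\le q/2$ it remains safe forever under attack.

**Algorithm 1 (random rounding).** At each step $t$:

1. Draw $\xi_t$ uniformly from $[0,q)^k$.
2. Round $o_t$ to the nearest point of $\xi_t+q\mathbb Z^k$.
3. Pass the rounded observation to $\pi^0$.

This exposes the agent to a fresh grid of decision boundaries at every step. A better policy remembers its earlier decisions and introduces as few new boundaries as it can.

**Cut Schedules.** Fix $\lambda>1$. A *cut schedule* consists of a circle of any length $X>0$ and nonempty finite subsets $\Gamma_1\subseteq\dots\subseteq\Gamma_m$, such that $\Gamma_j$ cuts the circle into arcs of length at most $\lambda^{-j}$. With $N_j=|\Gamma_j|$ and $N_0=0$, its *cost* is
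$$\frac1{mX}\sum_{j=1}^m(N_j-N_{j-1})\lambda^{1-j}.\tag{2}$$
Let $\kappa(\lambda)$ be the infimum of the cost over all schedules, of all lengths $m$.

**Algorithm 2 (scheduled rounding for $s'=\lambda s+a+e$).** The inputs are a width $W>0$ and a cut schedule, lifted periodically to $\mathbb R$. Time is divided into blocks of $m$ steps. At the start of a block, draw $\xi$ uniformly from $[0,X)$ and set $b_0=0$, $I_0=\mathbb R$. At step $j=0,\dots,m-1$ of the block:

1. Compute $\hat z_j=\xi+(o_j-b_j)/(W\lambda^j)$.
2. Among the arcs of $\Gamma_{j+1}$ inside $I_j$, let $I_{j+1}$ be the one nearest to $\hat z_j$, breaking ties to the left.
3. Set $b_{j+1}=W\lambda^{j+1}(\xi-\operatorname{mid}I_{j+1})$, where $\operatorname{mid}$ denotes the midpoint.
4. Play $a_j=b_{j+1}-\lambda b_j$.

## 5 Theoretical Analysis

All proofs are in Appendix A. We take $\log(1/0)=\infty$.

**Theorem 1.** *Under Assumption 1 there are $c,C>0$ such that, for all sufficiently small $\epsilon>0$ and $\eta\ge0$, every policy satisfies*
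$$\Pr[\tau>T]\le Ce^{-c\epsilon T}\ \text{ for all }T,\qquad \tau\le C\log(1/\eta).$$
*If Assumption 2 also holds, then*
$$H(\epsilon,\eta)=\Theta\big(\min\{1/\epsilon,\ \log(1/\eta)\}\big),$$
*and Algorithm 1 attains this order.*

Intuitively, two nearby states that both have long certificates must be treated alike, because the adversary can show the policy their midpoint. A long chain of such states would therefore spread out of $K$. So the certifiable initial states have gaps at every scale, and each scale removes a fraction of order $\epsilon$.

The theorem limits what training can achieve. Suppose the unit-reward problem is certified, in expectation, to lose at most $\Delta$ under attack. Then the policy's nominal reward is at most $\Delta+O(1/\epsilon)$, however long the episode is.

**Theorem 2.** *Let $f(s,a)=\operatorname{diag}(\lambda_1,\dots,\lambda_k)s+a$, with all $\lambda_i>1$, $a\in\mathbb R^k$ and $K=[-R,R]^k$. Put*
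$$H^*=\frac{R}{\kappa(\lambda_1)+\dots+\kappa(\lambda_k)}.$$

1. *For every noise distribution, $\limsup_{\epsilon\to0}\epsilon H(\epsilon,0)\le H^*$.*
2. *For every $\delta>0$ there is $\sigma>0$ such that, if always $\|e_t\|\le\sigma$, then $\liminf_{\epsilon\to0}\epsilon H(\epsilon,0)\ge H^*-\delta$. Algorithm 2, run in each coordinate, attains this.*

*In particular, $\epsilon H(\epsilon,0)\to H^*$ when there is no noise.*

**Proposition 3.** *For all $\lambda>1$,*
$$\max\{\lambda-1,\ \log_2\lambda\}\le\kappa(\lambda)\le\min\{\lambda,\ (\lambda-1)/\ln2\}.$$
*The lower bound is exact when $\lambda$ is an integer, and when $\lambda=2^{1/n}$ for an integer $n\ge1$.*

These results have three consequences.

1. The modes contribute additively, although a policy may couple them arbitrarily.
2. With $h=\sum_i\log_2\lambda_i$, we have $H^*\le R/h$, and the ratio tends to 1 as $\max_i\lambda_i\to1$. For slow modes, the best certificate thus survives $R/\epsilon$ bits of instability.
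3. Entropy is not the right quantity for fast modes. For integer eigenvalues, $H^*=R/\sum_i(\lambda_i-1)$.

Finally, let $\tau_{\rm act}$ be the first time at which the *unattacked* trajectory either leaves $K$ or has an adversarial example. The latter means that $\pi_t(\cdot\,;\xi)$ is not constant on $\prod_{j\le t}(s_j+\epsilon B)$.

**Corollary 4.** *For $\eta=0$, Theorems 1 and 2 also hold with $\tau_{\rm act}$ in place of $\tau$.*

Hence no sound method can certify that the actions of a stabilizing policy are unchanged for more than $O(1/\epsilon)$ consecutive steps from the start, in expectation.

## 6 Related Work

**Certified RL.** CAROL [1] proves that its certificates are sound, but does not bound how long they can last. Other methods certify individual actions or search over action sequences [5, 6]. Corollary 4 limits the action-level certificates. We know of no earlier tight bound on the certifiable horizon over all policies.

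**Closed-Loop Reachability.** Dutta et al. [2] and Jafarpour et al. [3] observe that bounding the controller separately from the plant discards feedback, and they develop methods that retain it. Our $\log(1/\eta)$ bound is an elementary form of that observation. Thapliyal [7] and Xie and Alanwar [8] study when interval bounds for a given recurrent model stay finite. In our problem the policy is a variable, and the $1/\epsilon$ bound holds even for policies that keep the sets from growing for as long as possible.

**Inevitable Adversarial Examples.** Shafahi et al. [9] use isoperimetry to show that classifiers have adversarial examples under a fixed data distribution. A policy chooses its own state distribution, so that argument does not apply directly. Lamport [10] discusses the related qualitative fact that discrete decisions on continuous inputs always have borderline cases.

**Quantization.** Data-rate theorems [11, 12] show that stabilization needs $h$ bits per step. We measure the risk of making those decisions. Randomly shifted rounding is a standard device [13]. Cut schedules are a geometric-checkpoint variant of the stick-breaking problem of de Bruijn and Erdős [14], and are related to multi-resolution quantizers [15]. The constant $1/\ln2$ appears in both works. Our proofs also adapt two classical techniques: shrinking neighborhoods for porous sets, and bounded distortion for expanding maps.

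## 7 Discussion

On unstable environments, refining the state and action domains separately cannot make the rollout (1) last beyond $O(1/\epsilon)$ steps. Under Assumption 2 the true safe horizon is infinite. Longer certificates must retain the relation between state and action, or split into cases. For instance, substituting $a=-2o$ into $2s+a$ before bounding certifies the first policy of Table 1 forever. Implementations that do this fall outside Theorems 1 and 2, although Corollary 4 still applies.

Our results are theoretical, and we have not checked Assumption 1 for the learned MuJoCo models of [1]. The nonlinear case requires smooth dynamics and a single input. The exact constant requires diagonal dynamics and, for attainment, small noise. Removing these restrictions, and evaluating $\kappa$ at other arguments, remain open.

## Appendix A: Proofs

All maps are Borel, so the sets in (1) are analytic and the events $\{\tau>T\}$ are universally measurable. Constants $c,C>0$ may change from line to line. They do not depend on $\epsilon$, $\eta$, the time, the policy or the realized randomness.

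In the upper bounds we fix the noise and the seed. We write $S_t(z)$, $O_t(z)$, $U_t(z)$ and $\tau(z)$ for the rollout started at $z$. Its unattacked trajectory is $s_t(z)\in S_t(z)$, with actions $a_t(z)\in U_t(z)$. We often use the following consequence of (1).

> $(*)$ Any two points of $S_t$ can be advanced by a common sequence of actions so that both remain in $S_{t+1},S_{t+2},\dots$

### A.1 Theorem 1: lower bound

Let $\Lambda\ge2$ be a Lipschitz constant for $f$ in $s$. Put $T=\lfloor c\min\{1/\epsilon,\log(1/\eta)\}\rfloor$, with $c$ small enough that $\eta\Lambda^T\le\sqrt\eta$. We may assume $\sqrt\eta\le q$.

Run Algorithm 1. By Assumption 2, the unattacked trajectory satisfies $s_t+qB\subseteq K$. Call step $t$ *clean* if every coordinate of $s_t$ is farther than $\epsilon+\sqrt\eta$ from that step's rounding thresholds. Since $\xi_t$ is independent of $s_t$, a step fails to be clean with probability at most $2k(\epsilon+\sqrt\eta)/q$. For small $c$, steps $0,\dots,T$ are therefore all clean with probability at least $1/2$.

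On this event, induction on $t\le T$ gives
$$S_t\subseteq s_t+\eta(1+\Lambda+\dots+\Lambda^{t-1})B\subseteq s_t+\sqrt\eta B,\qquad U_t=\{a_t\}.$$
Indeed, the first inclusion forces all of $O_t$ to round to one point, and the Lipschitz bound then gives the inclusion at time $t+1$. Thus $\tau>T$, and $\mathbb E\tau\ge T/2$. ∎

### A.2 Theorem 1: upper bound under (L)

First let $\eta=0$. Let $P$ be the spectral projection of $A$ for the eigenvalues of modulus greater than 1. Choose $L=O(\log(1/\epsilon))$ so that $\|A^Lv\|\le\operatorname{diam}K$ implies $\|Pv\|\le\epsilon^2$. By $(*)$,
$$\tau(z)>t+L+1\quad\Longrightarrow\quad\operatorname{diam}PS_{t+1}(z)\le\epsilon^2.\tag{3}$$

Let $V$ be a nonzero invariant subspace of the range of $P$. Inverses of $A$ are taken on $V$. Let $\Omega\subseteq B\cap V$ be a symmetric convex open neighborhood of $0$ in $V$, with $A^{-1}\Omega\subseteq\Omega$. Inside a fixed coset of $V$, define
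$$Y_t=\{z\in Q:\tau(z)>t+L+1\},\qquad Z_t=Y_t+\epsilon A^{-t}\Omega .$$
The sets $Z_t$ are open in the coset and decrease with $t$.

**Lemma 5.** *If a segment $[p,p']$ lies in $Z_t$, then $w=A^{t+1}(p'-p)$ is within $C\epsilon$ of $P(K-K)$.*

*Proof.* Call $z,z'\in Y_t$ *adjacent* if their neighborhoods $z+\epsilon A^{-t}\Omega$ and $z'+\epsilon A^{-t}\Omega$ meet. Then $\|A^j(z-z')\|\le2\epsilon$ for all $j\le t$.

Run two trajectories from $z$ and $z'$, showing the policy their midpoint at each step. They receive the same actions, so their difference at time $j$ is $A^j(z-z')$. By induction, the midpoint lies in $O_j(z)\cap O_j(z')$ for $j\le t$. Hence the trajectories reach $S_{t+1}(z)$ and $S_{t+1}(z')$, and (3) gives
$$\big\|A^{t+1}(z-z')-P\big(s_{t+1}(z)-s_{t+1}(z')\big)\big\|\le2\epsilon^2.\tag{4}$$

Consider the points of $Y_t$ whose neighborhoods meet $[p,p']$. Since the segment is connected, a chain of adjacent such points leads from a neighborhood containing $p$ to one containing $p'$. Take a shortest chain, with $N$ links.

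Its even-indexed neighborhoods are pairwise disjoint. Their images under $A^t$ are translates of $\epsilon\Omega$ inside $A^t[p,p']+2\epsilon\Omega$. Comparing volumes gives $N\le C(1+\|w\|/\epsilon)$.

Sum (4) along the chain. Both end states $s_{t+1}(\cdot)$ lie in $K$, so
$$\operatorname{dist}(w,P(K-K))\le2N\epsilon^2+2\|A\|\epsilon\le C\epsilon(1+\|w\|).$$
For small $\epsilon$ this first gives $\|w\|\le C$, and then the claim. ∎

Now let $V$ be a real invariant line or plane belonging to an eigenvalue of modulus $\rho>1$. Take for $\Omega$ an interval or ellipse with $A\Omega=\rho\Omega$, and fix a nonzero $v\in\Omega$.

By Lemma 5, on any line parallel to $v$, every component of $Z_t$ has length at most $C\rho^{-t}$. By convexity,
$$Z_{t+1}+\epsilon(1-\rho^{-1})\rho^{-t}[-v,v]\subseteq Z_t .$$
So $Z_{t+1}$ misses an end portion of each component, of length $c\epsilon\rho^{-t}$, or else misses the whole component. Integrating over lines gives
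$$\operatorname{vol}Z_{t+1}\le(1-c\epsilon)\operatorname{vol}Z_t .$$
Since $Y_t\subseteq Z_t$ and $\operatorname{vol}Z_0\le C$, integrating over cosets, noise and seed gives $\Pr[\tau>t+L+1]\le C(1-c\epsilon)^t$. As $\epsilon L$ is bounded, this is the stated tail bound.

Increasing $\eta$ enlarges every set in (1), so the tail bound holds for all $\eta$. Also, $S_1$ contains two points that differ by $\eta v$. By $(*)$, $\operatorname{diam}S_{t+1}\ge c\eta\rho^t$, and therefore $\tau\le C\log(1/\eta)$. ∎

### A.3 Theorem 1: upper bound under (N)

Choose coordinates $s=(x,y)\in\mathbb R\times\mathbb R^{k-1}$ in which $A=\operatorname{diag}(\lambda,A')$. Choose a norm on $y$ with $|A'|<|\lambda|$, and scale it so that $|G_y|<|G_x|$. Put $|s|=\max\{|x|,|y|\}$, and let $\mathcal C$ be the cone $\{|y|\le|x|\}$. Fix numbers with $\max\{1,|A'|\}<\gamma<\rho<|\lambda|$.

Call a matrix *admissible* if it is within $\delta_0$ of $A$. Since $K$ is convex, one step under a common action multiplies the difference of two states in $K$ by an admissible matrix, namely an average of $\partial_sf$. For small $\delta_0$, the following hold for every admissible $M$.

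- **(a)** If $v\in\mathcal C\setminus\{0\}$, then $Mv\in\mathcal C$, $|Mv|\ge\rho|v|$, and $(Mv)_x$ has the sign of $\lambda v_x$.
- **(b)** For all $v$, $|(Mv)_y|\le\gamma|v|$.
- **(c)** The map that $M$ induces on slopes $u=y/x$ with $|u|\le1$ has Lipschitz constant at most a fixed $\theta<1$.

For small $\delta_0$ we also have:

- **(d)** For $s\in K$, the vector $f(s,a)-f(s,a')$ lies in $\mathcal C$, and its norm is between $c|a-a'|$ and $C|a-a'|$.

The set $S_1$ contains two points differing by $(c\eta,0)$. So (a) and $(*)$ give $\tau\le C\log(1/\eta)$. It remains to prove the tail bound for $\eta=0$.

**Lemma 6.** *For admissible matrices $M_j,M_j'$, the $x$-components of $M_{t-1}\cdots M_0(1,0)$ and $M'_{t-1}\cdots M'_0(1,0)$ have the same sign. The logarithm of their ratio has modulus at most $C\sum_j|M_j-M_j'|$.*

*Proof.* The sign claim follows from (a). By (c), the successive slopes satisfy
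$$|u_{j+1}-u'_{j+1}|\le\theta|u_j-u_j'|+C|M_j-M_j'|.$$
Hence $\sum_j|u_j-u_j'|\le C\sum_j|M_j-M_j'|$. The first $x$-component equals $\prod_j(M_j(1,u_j))_x$, and likewise the second. Each factor has modulus at least $\rho$ and is Lipschitz in $(M_j,u_j)$. ∎

**Step 1: long certificates are thin.** Suppose $\tau>T$. Apply two actions of $U_j$ to one point of $S_j$. By (d), (a) and $(*)$, we get $\operatorname{diam}U_j\le C\rho^{j-T}$ for $j<T$.

Next, consider a difference of two points of $S_j$, where $1\le j\le T$. If it lies in $\mathcal C$, its norm is at most $C\rho^{j-T}$, by (a) and $(*)$. Otherwise its norm equals that of its $y$-component. By (b) and (d), this is at most $\gamma\operatorname{diam}S_{j-1}+C\operatorname{diam}U_{j-1}$. Since $\gamma<\rho$, induction gives $\operatorname{diam}S_j\le C\rho^{j-T}$.

We can therefore choose $L=O(\log(1/\epsilon))$ so that
$$\tau>t+L\quad\Longrightarrow\quad\sum_{j\le t}(\operatorname{diam}S_j+\operatorname{diam}U_j)\le\epsilon^2.\tag{5}$$

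**Step 2: neighbors expand alike.** Fix a line parallel to the $x$-axis, and identify its points with their $x$-coordinates. On this line let $Y_t=\{z\in Q:\tau(z)>t+L\}$.

For $z\in Y_t$, write $x_t(z)$ for the $x$-component of $s_t(z)$. Let $D_t(z)$ be the $x$-component of $M_{t-1}\cdots M_0(1,0)$, where $M_j=\partial_sf(s_j(z),a_j(z))$. Define
$$r_t(z)=\frac{c_0\epsilon}{|D_t(z)|},\qquad Z_t=\bigcup_{z\in Y_t}\big(z-r_t(z),\,z+r_t(z)\big),$$
where $c_0$ is small enough that $|v|\le3c_0\epsilon$ implies $\|v\|\le\epsilon$. By (a), $r_{t+1}(z)\le r_t(z)/\rho$ for $z\in Y_{t+1}$.

We claim that if the intervals of $z,z'\in Y_t$ meet, then
$$D_t(z')=(1+O(\epsilon))D_t(z),\qquad x_t(z')-x_t(z)=D_t(z)(z'-z)+O(\epsilon^2).\tag{6}$$
Up to the implied constants, the claim is symmetric in $z$ and $z'$. So we may assume $|z-z'|\le2r_t(z)$.

Replay the actions $a_j(z)$ from $z'$. Call the resulting states $p_j$, and put $v_j=p_j-s_j(z)$. We show by induction that $p_j\in S_j(z')$ and $|v_j|\le3c_0\epsilon$ for $j\le t$. This is clear for $j=0$.

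Suppose it holds for all $i<j$. Then $s_i(z)\in O_i(z')$ for all $i<j$. Hence $a_i(z)\in U_i(z')$ for all $i<j$, and $p_j\in S_j(z')$. The $v_i$ lie in $\mathcal C$ and grow geometrically, so $\sum_{i<j}|v_i|=O(\epsilon)$. The averaged Jacobian taking $v_i$ to $v_{i+1}$ is within $C|v_i|$ of $M_i$. Lemma 6 now gives
$$(v_j)_x=(1+O(\epsilon))D_j(z)(z'-z).$$
Since $|D_j(z)(z'-z)|\le2c_0\epsilon$, the induction closes for small $\epsilon$.

By (5), the replayed states and actions differ from the unattacked ones of $z'$ by $O(\epsilon^2)$ in total. This gives the second part of (6). It also shows that the Jacobians along the unattacked trajectories of $z$ and $z'$ differ by $O(\epsilon)$ in total. Lemma 6 then gives the first part.

**Step 3: every component shrinks.** Join any two intervals in one component of $Z_t$ by a shortest chain of overlapping intervals, with centers $z_0,\dots,z_N$. Nonconsecutive intervals in this chain are disjoint. So the even-indexed centers are monotone, and $|z_{i+2}-z_i|\ge r_t(z_i)$.

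By (6),
$$x_t(z_{i+2})-x_t(z_i)=D_t(z_i)(z_{i+2}-z_i)+O(\epsilon^2).$$
For even $i$, these increments share a sign and have modulus at least $c_0\epsilon/2$. Since $K$ is bounded, $N\le C/\epsilon$.

By (6) again, all radii in the component agree up to a factor $(1+C\epsilon)^{C/\epsilon}=O(1)$. If $r$ is their infimum, the component has length at most $Cr/\epsilon$. The subset $Z_{t+1}$ misses its leftmost portion of length $(1-\rho^{-1})r$. Hence $|Z_{t+1}|\le(1-c\epsilon)|Z_t|$. Integrating over lines, noise and seed finishes the proof as in A.2. ∎

### A.4 Theorem 2

With $n_j=N_j\lambda^{-j}$, summation by parts turns the cost (2) into
$$\frac1{mX}\Big((\lambda-1)\sum_{j=1}^mn_j+n_m\Big).\tag{7}$$

**Lemma 7.** *Let $J_0\supseteq J_1\supseteq\cdots$ be open subsets of $\mathbb R$. Suppose $J_t$ has $M_t<\infty$ components, each of length at most $W\lambda^{-t-1}$. Put $w_t=M_tW\lambda^{-t-1}$. Then for every $m\ge1$,*
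$$\Big(\lambda-1+\frac1m\Big)\sum_{t\ge0}w_t\ \ge\ \kappa(\lambda)\sum_{t\ge m-1}|J_t|.$$

*Proof.* Fix $t$ with $J=J_{t+m-1}$ nonempty. Apply the map
$$x\mapsto\frac{|J\cap(-\infty,x)|}{W\lambda^{-t}},$$
and identify the two ends of its range. This gives a circle of length $X=|J|/(W\lambda^{-t})$.

For $1\le j\le m$, let $\Gamma_j$ be the image of $\mathbb R\setminus J_{t+j-1}$. These sets are nested. The set $\Gamma_j$ has at most $M_{t+j-1}$ points and leaves arcs of length at most $\lambda^{-j}$. So they form a cut schedule, whose cost is at least $\kappa(\lambda)$. By (7),
$$m\,\kappa(\lambda)\,|J_{t+m-1}|\le(\lambda-1)\sum_{j=0}^{m-1}w_{t+j}+w_{t+m-1}.$$
This is trivial when $J$ is empty. Sum over $t\ge0$ and divide by $m$. ∎

**Proof of part 1.** Use A.2 with $V=\mathbb R^k$, $P=I$ and $\Omega=(-1,1)^k$. Let $Z_{t,i}$ be the sum of $Y_t$ and the centered open box whose half-sides are $\epsilon\lambda_l^{-t-1}$ for $l\le i$ and $\epsilon\lambda_l^{-t}$ for $l>i$. Then
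$$Z_t=Z_{t,0}\supseteq Z_{t,1}\supseteq\dots\supseteq Z_{t,k}\supseteq Z_{t+1}.$$

Fix $i$ and a line parallel to axis $i$, and write $\lambda=\lambda_i$. Let $J_t$ be the intersection of this line with $Z_{t,i-1}$. It is a bounded union of open intervals of length $2\epsilon\lambda^{-t}$, so it has finitely many components. By Lemma 5, each has length at most $W\lambda^{-t-1}$, where $W=2R+C\epsilon$.

Passing from $Z_{t,i-1}$ to $Z_{t,i}$ removes length $\epsilon(\lambda-1)\lambda^{-t-1}$ from both ends of every component. The loss on this line is therefore at least $(2\epsilon/W)(\lambda-1)w_t$.

Sum over $t$, apply Lemma 7, integrate over lines, and sum over $i$. The removed sets are disjoint subsets of $Z_0\subseteq Q+\epsilon B$, and $Z_{t,i-1}\supseteq Y_t$. Hence
$$\operatorname{vol}(Q+\epsilon B)\ \ge\ \frac{2\epsilon}W\,\Sigma_m\sum_{t\ge m-1}\operatorname{vol}Y_t,\qquad \Sigma_m=\sum_{i=1}^k\frac{(\lambda_i-1)\,\kappa(\lambda_i)}{\lambda_i-1+1/m}.$$
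Divide by $\operatorname{vol}Q$ and average over the noise and seed. For every policy,
$$\mathbb E\tau\le L+m+\sum_{t\ge m-1}\Pr[\tau>t+L+1]\le L+m+(1+O(\epsilon))\frac R{\epsilon\Sigma_m}.$$
Multiply by $\epsilon$, let $\epsilon\to0$, and then let $m\to\infty$. ∎

**Proof of part 2.** Fix $W<2R$. For each coordinate $i$, fix a schedule for $\lambda_i$ with $m_i$ stages and cost $\kappa_i$. Choose $\sigma>0$ so that $W/2+\sigma m_i\lambda_i^{m_i}\le R$ for all $i$. Run Algorithm 2 independently in each coordinate.

Consider one block in one coordinate. Along the unattacked trajectory, put $z_j=\xi+(s_j-b_j)/(W\lambda^j)$. Because $b_{j+1}=\lambda b_j+a_j$,
$$z_{j+1}=z_j+\frac{e_j}{W\lambda^{j+1}},\qquad s_{j+1}=W\lambda^{j+1}\big(z_{j+1}-\operatorname{mid}I_{j+1}\big).$$
The choice of $I_{j+1}$ gives $\operatorname{dist}(z_j,I_{j+1})=\operatorname{dist}(z_j,I_j)$. It follows that
$$\operatorname{dist}(z_{j+1},I_{j+1})\le\sum_{l\le j}\frac{\sigma}{W\lambda^{l+1}},\qquad |s_{j+1}|\le\frac W2+\sigma m\lambda^m\le R.$$
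So the unattacked trajectory stays in $K$.

Call step $j$ *clean* if $z_j$ is farther than $\epsilon/(W\lambda^j)$ from $\Gamma_{j+1}\setminus\Gamma_j$, where $\Gamma_0=\emptyset$. While all steps in all coordinates are clean, no allowed perturbation changes a chosen arc. During that time $S_t$ and $U_t$ are single points.

Condition on the noise and on everything before the block. Each $z_j$ is then $\xi$ plus a constant, so it is uniform modulo $X$. The block contains an unclean step with probability at most
$$\sum_{j=0}^{m-1}\frac{2\epsilon\,(N_{j+1}-N_j)}{W\lambda^jX}=\frac{2\epsilon\,m\,\kappa_i}W .$$

Let $m_*=\prod_im_i$, and divide time into stretches of $m_*$ steps. Given the past, a stretch contains an unclean step with probability at most $p=2\epsilon m_*\sum_i\kappa_i/W$. Therefore
$$\mathbb E\tau\ge m_*\sum_{n\ge1}(1-p)^n=\frac W{2\epsilon\sum_i\kappa_i}-m_* .$$
Taking $W$ close to $2R$ and each $\kappa_i$ close to $\kappa(\lambda_i)$ proves the claim. ∎

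### A.5 Proposition 3

Every schedule has $n_j\ge X$, so (7) gives $\kappa\ge\lambda-1$.

For the entropy bound, let $E_j=\sum\ell\log_2(1/\ell)$, summed over the arc lengths $\ell$ of $\Gamma_j$. Then $E_1\le N_1$ and $E_m\ge Xm\log_2\lambda$. A cut at stage $j\ge2$ splits an arc of length at most $\lambda^{1-j}$, and raises this sum by at most the arc's length. Hence
$$Xm\log_2\lambda\le\sum_{j=1}^m(N_j-N_{j-1})\lambda^{1-j},$$
which gives $\kappa\ge\log_2\lambda$.

A single cut on a circle of length $1/\lambda$ costs $\lambda$, so $\kappa\le\lambda$. For integer $\lambda$, take $X=1$ and let $\Gamma_j$ be the multiples of $\lambda^{-j}$. The cost is $\lambda-1+1/m$, so $\kappa=\lambda-1$.

Finally, put $\alpha=\log_2\lambda$, take $X=1$, and let $\Gamma_j$ be the multiples of $2^{-\lceil j\alpha\rceil}$. Then $n_j=2^{\lceil j\alpha\rceil-j\alpha}$. If $\alpha$ is irrational, equidistribution shows that the average of the $n_j$ tends to $\int_0^12^u\,du=1/\ln2$. If $\alpha$ is rational, the average tends to a left Riemann sum of this integral, which is smaller. By (7), $\kappa\le(\lambda-1)/\ln2$.

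When $\alpha=1/n$, the limiting cost is $(\lambda-1)\frac1n\sum_{i<n}\lambda^i=1/n=\log_2\lambda$. ∎

### A.6 Corollary 4

Let $\eta=0$. If $\tau_{\rm act}>T$, induction in (1) gives $S_t=\{s_t\}\subseteq K$ for all $t\le T$. Hence $\tau_{\rm act}\le\tau$, and the upper bounds carry over.

In both lower-bound proofs, the unattacked trajectory stays in $K$, and $U_t$ is a single point as long as the steps are clean. Those proofs therefore bound $\mathbb E\tau_{\rm act}$ from below as well. ∎
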